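# THE NUMBER OF GENERALIZED HESSIANS IN SECOND ORDER OPTIMALITY CONDITIONS WITH $C^{1,1}$ DATA

Claude

*Autonomous unpublished manuscript*

*Abstract.* At a constrained minimum of a $C^{1,1}$ problem, the element of the generalized Hessian of the Lagrangian that is nonnegative in a critical direction may depend on that direction. We estimate how many elements are needed, assuming that the active constraint gradients are linearly independent and that exactly $p\ge3$ active inequalities have zero multipliers. If the generalized second order directional derivative is positive on the critical cone, with condition number at most $\kappa\ge 2$, then $O((\log\kappa)^{p-2})$ matrices suffice for the whole cone, and a number of order $(\log\kappa)^{\lfloor p/2\rfloor}$ may be necessary. These orders agree for $p=3,4$. For every $p\ge3$ and without the positivity assumption, we also consider directions whose $p$ components are log-uniformly distributed in $[1,\tau]$. The worst-case number needed at a local minimum for a fixed proportion in $(0,1)$ of them has exact order $(\log\tau)^{\lfloor p/2\rfloor}$.

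*Keywords*: nonlinear programming, $C^{1,1}$ functions, generalized Hessian, second order conditions, critical cone

*MSC 2020*: 90C30, 90C46, 49J52

## 1. Introduction

For problems with $C^2$ data and linearly independent active gradients, one matrix, the Hessian of the Lagrangian, carries the second order condition for all critical directions. Hiriart-Urruty, Strodiot and Nguyen [8] extended the condition to functions of class $C^{1,1}$, that is, functions with locally Lipschitz gradients. They used the generalized Hessian
$$\partial^2f(\bar x)=\operatorname{Co}\{\lim\nabla^2f(x_i)\mid x_i\to\bar x,\ \nabla^2f(x_i)\text{ exists}\},$$
where Co denotes the convex hull. Their necessary condition provides, for each admissible direction $d$, a matrix $A$ of this set with $d^TAd\ge0$. Recent formulations [1, 6] also let the second order object depend on $d$.

Liu [10] and Liu and Křížek [11] work instead with the generalized second order directional derivative $\partial_*^2f(\bar x)(d,d)$, all of whose elements are nonnegative at an unconstrained minimum. They recover the condition of [8] from the inclusion
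$$\partial_*^2f(\bar x)(d,d)\subset\{d^TAd\mid A\in\partial^2f(\bar x)\},\tag{1.1}$$
one direction at a time; see [11, Remark 3.3]. We ask what this passage costs: *how many matrices are needed to account for all the directions?*

Without constraints one matrix is enough, by a standard argument from the theory of viscosity solutions (Lemma 2.1(ii) below; cf. [5], and [4] for a related question). For smooth constrained problems, the dependence of the *multiplier* on the direction has been studied extensively [2, 3, 7]. Here the multiplier is unique, and the dependence comes from nonsmoothness alone.

Suppose that the directional derivative of the Lagrangian is at least $\alpha\|d\|^2$ on the critical cone, where $\alpha>0$, and that its generalized Hessians have norm at most $\kappa\alpha$. Applying (1.1) on a net of the unit sphere of the $n$-dimensional space $E_n$ gives $O(\kappa^{n-1})$ matrices. We know of no better estimate in the literature.

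Assume that the active gradients are linearly independent and that exactly $p\ge3$ active inequalities have zero multipliers. We prove that the worst-case number $N_p(\kappa)$ of matrices satisfies
$$c^{-1}(\log\kappa)^{\lfloor p/2\rfloor}\le N_p(\kappa)\le c\,(\log\kappa)^{p-2}\qquad(\kappa\ge2),\tag{1.2}$$
where $c$ depends only on $p$. Thus the number is unbounded already for three linear constraints in three variables, but it grows only polylogarithmically, uniformly in $n$. For $p=3$ and $p=4$, (1.2) gives the exact order.

For $p\ge5$ we do not close the gap in (1.2). We do prove, for every $p\ge 3$, that $\lfloor p/2\rfloor$ is the exact exponent when an arbitrarily small fixed proportion of directions, measured on a logarithmic scale, may be omitted (Corollary 3.5).

The following example shows where the logarithm comes from. We write $A[d]=d^TAd$, and $E_p^+$ denotes the nonnegative orthant.

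**Example 1.1.** Let $w(x)=(x_1\cdots x_p)^{2/p}$ in the interior of $E_p^+$. Differentiation gives
$$\nabla^2w(x)[z]=Q_\sigma(z):=\Big(\sum_i\sigma_iz_i\Big)^2-\frac p2\sum_i\sigma_i^2z_i^2,\qquad \sigma_i=\frac{2\sqrt{w(x)}}{p\,x_i}.\tag{1.3}$$
Let $p=3$ and $z\in E_3^+$. If $Q_\sigma(z)\ge0$, then the two largest of the numbers $\sigma_iz_i$ differ by a factor of at most $9$. In the plane of the logarithms of the ratios $z_i/z_j$, such directions lie in three half-strips of fixed width. A disc of radius $\log\tau$ therefore requires at least a constant multiple of $\log\tau$ Hessians, although $w$ is positive. The function $w$ is not $C^{1,1}$ up to the boundary; Theorem 3.4 removes this defect.

## 2. The generalized second order derivatives of nonnegative $C^{1,1}$ functions

Following [10, 11], let $\partial_*^2f(\bar x)(d,d)$ be the set of cluster points, as $t\to0^+$, of
$$2t^{-2}\big(f(\bar x+td)-f(\bar x)-t\nabla f(\bar x)d\big).$$
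Vectors carry the Euclidean norm and matrices the spectral norm. For a compact convex set $K$ of symmetric $n\times n$ matrices, let $\mathcal U(K)$ consist of all $u\in C^{1,1}(E_n)$ such that $u(0)=0$, $\nabla u(0)=0$ and $\nabla^2u\in K$ almost everywhere. This class is invariant under the rescalings $u\mapsto t^{-2}u(t\,\cdot)$, $t>0$.

The first lemma collects standard facts.

**Lemma 2.1.**

(i) *If $u\in\mathcal U(K)$, then $\partial^2u(x)\subset K$ for all $x$, and $u\circ T\in\mathcal U(T^TKT)$ for every linear map $T$ into $E_n$.*

(ii) *If $u\in\mathcal U(K)$, $\varphi$ is a quadratic polynomial and $u-\varphi$ has a local minimum, then $A-\nabla^2\varphi$ is positive semidefinite for some $A\in K$.*

(iii) *If $f$ is $C^{1,1}$ near $\bar x$, there is $u\in\mathcal U(\partial^2f(\bar x))$ such that $2u(d)\in\partial_*^2f(\bar x)(d,d)$ for all $d$.*

*Proof.* Suppose that $C^{1,1}$ functions $u_i$ converge locally uniformly to $u$, and that $\operatorname{dist}(\nabla^2u_i,K)\to0$ in $L^\infty$ on every ball. The Hessian of a mollification of $u_i$ is an average of Hessians of $u_i$. Hence the mollifications $u^\varepsilon$ of $u$ have their Hessians in $K$, and $\nabla u$ is Lipschitz. Wherever $\nabla^2u(x)$ exists, it is the limit of $\nabla^2u^\varepsilon(x)$ and so belongs to $K$. Applying this observation to the constant sequence $u$, and to the functions $u^\varepsilon\circ T$ with the set $T^TKT$, gives (i).

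In (ii), let $x^0$ be the minimum point. The smooth functions $u^\varepsilon-\varphi+\|\cdot-x^0\|^4$ have local minimum points tending to $x^0$. Their Hessians at these points are positive semidefinite, and a convergent subsequence gives $A$.

In (iii), set $u_t(d)=t^{-2}(f(\bar x+td)-f(\bar x)-t\nabla f(\bar x)d)$. Then $\nabla^2u_t(d)=\nabla^2f(\bar x+td)$ almost everywhere. The distance of this matrix from $\partial^2f(\bar x)$ tends to zero uniformly on balls. By the Arzelà–Ascoli theorem, $u_t$ converges in $C^1_{\rm loc}$ along a sequence $t_i\to0^+$, and the limit has the required properties. $\square$

From now on $p\ge3$, and $c,c_1,c_2,\dots$ denote positive constants depending only on $p$. The value of $c$ may change from line to line.

Write the points of $E_r\times E_p$, $r\ge0$, as $(\xi,y)$. We say that a matrix $A$ *serves* $y\in E_p$ if
$$A[(\xi,y)]\ge0\qquad\text{for all }\xi\in E_r .$$
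The points served by a given matrix form a closed cone. For $B\subset\{1,\dots,p\}$, let $B'$ be its complement and $\mathbf 1_B$ its indicator vector. Put $\mathbf 1=(1,\dots,1)$.

The next lemma is the analytic part of the upper bounds. It shows that some matrix serves a region in which only slightly more than half of the coordinates are prescribed. The proof compares Euler's identity for a homogeneous minorant with slopes along lines. Comparisons of this kind are familiar from the theory of directionally convex homogeneous functions, cf. [9].

**Lemma 2.2.** *There is $\delta=\delta(p)\in(0,1)$ with the following property. Let $u\in\mathcal U(K)$ be nonnegative on $E_r\times E_p^+$, let $k$ be an integer with $p/2<k\le p$, and let $x\in E_p$ have positive coordinates. Then there are $A\in K$ and a set $B$ with $|B|=k$ such that $A$ serves every $y$ satisfying*
$$|y_i-x_i|\le\delta x_i\quad(i\in B),\qquad |y_i|\le\delta x_i\quad(i\in B').\tag{2.1}$$

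*Proof.* By a diagonal change of variables we may assume that $x=\mathbf 1$. We may also assume that $u\ge\varepsilon\|\cdot\|^2$ on $E_r\times E_p^+$ for some $\varepsilon>0$. Indeed, the general case follows by adding $\varepsilon\|\cdot\|^2$ and letting $\varepsilon\to0$, because $K$ is compact and there are finitely many sets $B$.

Put
$$\omega=\frac1{8p},\qquad t_0=\frac{\omega^2}{4p^2},\qquad\gamma=\frac{t_0}{16p},\qquad v(y)=\bar y^2-\omega^{-2}\|y-\bar y\mathbf 1\|^2,$$
where $\bar y=p^{-1}\sum_i y_i$. The infimum of $u(\xi,y)/v(y)$ over all $\xi$ and all $y\in E_p^+$ with $v(y)>0$ is positive and finite. Multiplying $u$ and $K$ by a positive number, we make it equal to $1$. Then
$$u(\xi,y)\ge\max\{v(y),0\}\qquad\text{on }E_r\times E_p^+.\tag{2.2}$$
Choose $(\xi^0,y^0)$ with $y^0\in E_p^+$, $v(y^0)>0$ and $u(\xi^0,y^0)\le(1+\gamma)v(y^0)$. After rescaling $u$, we may assume that $\bar y^0=1$. Writing $v_0=v(y^0)$, we have
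$$\|y^0-\mathbf 1\|<\omega,\qquad 0<v_0\le1,\qquad u(\xi^0,y^0)\le v_0+\gamma.\tag{2.3}$$

Since $\nabla v(y^0)\mathbf 1=2$, averaging over all sets with $k$ elements gives such a set $B$ with
$$\nabla v(y^0)\mathbf 1_B\ge\frac{2k}p\ge1+\frac1p .$$
Therefore
$$v(y^0+t_0\mathbf 1_B)\ge v_0+\Big(1+\frac1p\Big)t_0-\omega^{-2}p\,t_0^2=v_0+\Big(1+\frac1{2p}\Big)t_0+4\gamma .$$
Consider the strictly convex parabola
$$\pi(t)=v_0+2\gamma+\Big(1+\frac1{2p}\Big)t+\gamma t^2,$$
and put $a=1-2\omega$. We have $(1+\frac1{2p})a\ge1+\frac1{8p}\ge1+3\gamma$. It follows that
$$\pi(-a)\le0,\qquad\pi(t_0)\le v(y^0+t_0\mathbf 1_B)-\gamma,\qquad\pi\le2\ \text{ on }[-a,t_0].\tag{2.4}$$

Choose $\varrho\in(0,\omega]$, depending only on $p$, such that $|v(y+z)-v(y)|\le\gamma$ whenever $\|y\|\le2\sqrt p$ and $\|z\|\le\varrho$. By (2.3), the cylinder
$$Z=\{y^0+t\mathbf 1_B+z\mid -a\le t\le t_0,\ z\perp\mathbf 1_B,\ \|z\|\le\varrho\}$$
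lies in $E_p^+$. In these coordinates define
$$\varphi(y)=\pi(t)-2\varrho^{-2}\|z\|^2 .$$
By (2.4), $\varphi\le0$ on the lateral surface of $Z$ and on the base $t=-a$, while $\varphi\le v$ on the base $t=t_0$. Thus (2.2) gives $u-\varphi\ge0$ on $E_r\times\partial Z$. On the other hand, $u(\xi^0,y^0)-\varphi(y^0)\le-\gamma$ by (2.3).

As $u-\varphi$ is coercive on $E_r\times Z$, it attains its minimum at an interior point. Lemma 2.1(ii) gives $A\in K$ such that
$$A[(\xi,t\mathbf 1_B+z)]\ge2\gamma t^2-4\varrho^{-2}\|z\|^2$$
for all $\xi$, $t$ and $z\perp\mathbf 1_B$. If $y=t\mathbf 1_B+z$ satisfies (2.1) with $x=\mathbf 1$, then $|t-1|\le\delta$ and $\|z\|^2\le p\delta^2$. The right-hand side is then nonnegative, provided $\delta$ is small enough in terms of $p$. $\square$

## 3. The number of matrices in the second order conditions for $C^{1,1}$ problems

We first count matrices on an orthant and afterwards treat general constraints. For $\tau\ge2$, let
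$$\nu_\tau(Y)=(\log\tau)^{-p}\int_{Y\cap[1,\tau]^p}\frac{dy}{y_1\cdots y_p}$$
be the log-uniform probability measure on $[1,\tau]^p$. It is the normalized restriction of the measure that is invariant under rescaling of the coordinates. Throughout this section,
$$q=\lfloor p/2\rfloor .$$

**Theorem 3.1.** *Let $u\in\mathcal U(K)$ be nonnegative on $E_r\times E_p^+$, where $p\ge3$, and let $\tau\ge2$.*

(i) *There are at most $c(\log\tau)^{p-2}$ matrices in $K$ which together serve all of $[1,\tau]^p$.*

(ii) *For $0<\eta<1$, there are at most $c\,\eta^{-(p-2-q)}(\log\tau)^q$ matrices in $K$ which together serve a set of $\nu_\tau$-measure at least $1-\eta$.*

*Proof.* Put $k=q+1$, so that $p/2<k<p$, and let $\theta=1+\delta$. For $s\in\mathbb Z^p$ and $|B|=k$, define
$$P(s)=\prod_{i}[\theta^{s_i},\theta^{s_i+1}],\qquad D_B(s)=\prod_{i\in B}[\theta^{s_i},\theta^{s_i+1}]\times\prod_{i\in B'}[0,\delta\theta^{s_i}].$$
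Fix a positive integer $b=b(p)$ with $\delta\theta^b\ge\theta$. Then
$$P(s)\subset D_B(s+b\mathbf 1_{B'}).\tag{3.1}$$
Let $G_B$ be the set of all $s$ for which one matrix of $K$ serves the whole of $D_B(s)$. These sets have three properties:

(a) every $s$ belongs to some $G_B$, by Lemma 2.2;

(b) $G_B$ is invariant under translation by $\pm\mathbf 1$, by homogeneity;

(c) if $s\in G_B$, then decreasing coordinates of $s$ in $B'$ gives another point of $G_B$.

The cells $P(s)$ with $s\in I=\{0,\dots,M-1\}^p$ cover $[1,\tau]^p$, where $M=\lceil\log\tau/\log\theta\rceil\le c\log\tau$. Fix an integer $l$ with $1\le l\le M$. Call $s\in I$ *deep* if $s+(l+b)\mathbf 1_{B'}\in G_B$ for some $B$, and *shallow* otherwise. We shall use the fact that a cubic grid with $L^j$ points in $E_j$ meets at most $jL^{j-1}$ lines parallel to its main diagonal.

*The deep cells are served by at most*
$$c\,M^{q}(M/l)^{p-2-q}\tag{3.2}$$
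*matrices.* Let $s$ be deep, with the set $B$. Subtract a multiple of $\mathbf 1$ so that $\min_{i\in B}s_i=0$. This replaces $P(s)$ by a positive multiple and preserves the defining property by (b). There are now at most $kM^{k-1}$ possibilities for $(s_i)_{i\in B}$, and the other coordinates lie in $(-M,M)$.

Round each coordinate in $B'$ up to a multiple of $l$ and then add $b$ to it, obtaining a point $s^*$. By (c), $s^*\in G_B$, and by (3.1), $P(s)\subset D_B(s^*)$.

For fixed $B$ and $(s_i)_{i\in B}$, the points $s^*$ lie on at most $c(M/l)^{p-k-1}$ lines parallel to $\mathbf 1_{B'}$. The sets $D_B(s^*)$ increase along each such line, so the matrix belonging to the highest of these points serves all of them. Since $k=q+1$, this proves (3.2).

*The shallow points belong to at most*
$$c\,l\,M^{p-2}\tag{3.3}$$
*classes modulo $\mathbb Z\mathbf 1$.* By (a), each shallow $s$ satisfies
$$s\in G_B,\qquad s+(l+b)\mathbf 1_{B'}\notin G_B\tag{3.4}$$
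for some $B$. For a fixed $B$, at most $k(p-k)M^{p-2}$ of the sets
$$\{s^0+i\mathbf 1_B+j\mathbf 1_{B'}\mid i,j\in\mathbb Z\},\qquad s^0\in\mathbb Z^p,$$
meet $I$. In each of them, membership in $G_B$ depends only on $j-i$, by (b), and is monotone in $j-i$, by (c). Hence (3.4) holds for at most $l+b$ values of $j-i$. Each value corresponds to one class modulo $\mathbb Z\mathbf 1$, which proves (3.3).

To prove (i), take $l=1$. Lemma 2.2 with $k=p$ provides one matrix serving any given cell $P(s)$, and hence all the cells of its class. Both (3.2) and (3.3) are at most $cM^{p-2}$.

To prove (ii), note that each class contains at most $M$ points of $I$, and each cell has $\nu_\tau$-measure at most $cM^{-p}$. By (3.3), the shallow cells have total measure at most $c_1l/M$, where we may take $c_1\ge1$. If $\eta M\ge c_1$, choose $l=\lfloor\eta M/c_1\rfloor$ and apply (3.2). If $\eta M<c_1$, use (i), since then $M^{p-2}\le(c_1/\eta)^{p-2-q}M^q$. $\square$

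Now consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g_j(x)\le0\ \ (j=1,\dots,\ell),\quad h_i(x)=0\ \ (i=1,\dots,m),\tag{3.5}$$
whose data are $C^{1,1}$ near a feasible point $\bar x\in E_n$. Put $J=\{j\mid g_j(\bar x)=0\}$. As in [11], we assume

$(H)$ the gradients $\nabla g_j(\bar x)$, $j\in J$, and $\nabla h_i(\bar x)$, $i=1,\dots,m$, are linearly independent.

Let $(\lambda,\mu)$ be a Kuhn–Tucker multiplier at $\bar x$. Under $(H)$ it is unique, and it exists if $\bar x$ is a local minimum. Put
$$\mathcal L=f+\sum_j\lambda_jg_j+\sum_i\mu_ih_i,\qquad J_0=\{j\in J\mid\lambda_j=0\},\qquad p=|J_0| .$$
The critical cone is
$$C=\{d\mid\nabla h_i(\bar x)d=0\ \ \forall i,\quad\nabla g_j(\bar x)d=0\ \ (j\in J\setminus J_0),\quad\nabla g_j(\bar x)d\le0\ \ (j\in J_0)\}.$$
The *components* of $d\in C$ form the vector $y(d)=(-\nabla g_j(\bar x)d)_{j\in J_0}\in E_p^+$. In this setting, a matrix $A$ serves $y\in E_p^+$ if $A[d]\ge0$ for every $d\in C$ with $y(d)=y$.

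The first result concerns the necessary condition.

**Theorem 3.2.** *Let $\bar x$ be a local minimum of (3.5), let $(H)$ hold, and let $p\ge3$ and $\tau\ge2$. Then assertions* (i) *and* (ii) *of Theorem 3.1 hold with $K=\partial^2\mathcal L(\bar x)$.*

*Proof.* We first check, by the usual argument, that all elements of $\partial_*^2\mathcal L(\bar x)(d,d)$ are nonnegative for $d\in C$. By $(H)$ and the implicit function theorem, there is a curve $x(t)=\bar x+td+o(t)$ with
$$g_j(x(t))=t\nabla g_j(\bar x)d\quad(j\in J),\qquad h_i(x(t))=0\quad\forall i.$$
For small $t\ge0$ it is feasible, and $\mathcal L(x(t))=f(x(t))\ge f(\bar x)=\mathcal L(\bar x)$. Since $\nabla\mathcal L$ is Lipschitz near $\bar x$ and vanishes at $\bar x$, we have $\mathcal L(\bar x+td)-\mathcal L(x(t))=o(t^2)$. This proves the claim.

Consequently, the function $u$ that Lemma 2.1(iii) associates with $\mathcal L$ is nonnegative on $C$. By $(H)$, there is a linear isomorphism $T$ of some $E_r\times E_p$ onto the span of $C$ such that $T(E_r\times E_p^+)=C$ and $T(\xi,y)$ has the components $y$. Apply Theorem 3.1 to $u\circ T$, using Lemma 2.1(i). $\square$

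We turn to the sufficient condition. Theorem 3.9 of [11] assumes that $\partial_*^2\mathcal L(\bar x)(d,d)\subset(0,\infty)$ for all nonzero tangent directions $d$. Under $(H)$ these include the nonzero critical directions. The function $d\mapsto\min\partial_*^2\mathcal L(\bar x)(d,d)$ is homogeneous of degree two. It is also continuous, because the defining quotients are uniformly Lipschitz on bounded sets. That assumption therefore implies (3.6) below for some $\alpha$ and $\kappa$.

**Theorem 3.3.** *Let $\bar x$ be a Kuhn–Tucker point of (3.5), let $(H)$ hold, and let $p\ge3$. Suppose that, for some $\alpha>0$ and $\kappa\ge2$,*
$$\min\partial_*^2\mathcal L(\bar x)(d,d)\ge\alpha\|d\|^2\quad\forall d\in C,\qquad\|A\|\le\kappa\alpha\quad\forall A\in\partial^2\mathcal L(\bar x).\tag{3.6}$$
*Then there are $A_1,\dots,A_N\in\partial^2\mathcal L(\bar x)$, with $N\le c(\log\kappa)^{p-2}$, such that*
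$$\max_{1\le i\le N}d^TA_id\ge\frac\alpha2\|d\|^2\qquad\forall d\in C.\tag{3.7}$$
*The constant $c$ depends only on $p$.*

*Proof.* Take $u$ from Lemma 2.1(iii) for $\mathcal L$, and set
$$\tilde u=u-\frac\alpha4\|\cdot\|^2,\qquad\tilde K=\partial^2\mathcal L(\bar x)-\frac\alpha2\,\mathrm{Id}.$$
Then $\tilde u\in\mathcal U(\tilde K)$, its gradient has Lipschitz constant at most $2\kappa\alpha$, and $\tilde u\ge\frac\alpha4\|\cdot\|^2$ on $C$. Hence, for $d\in C$ and $\|e\|\le\|d\|/(16\kappa)$,
$$\tilde u(d+e)\ge\frac\alpha4\|d\|^2-2\kappa\alpha\|d\|\|e\|-\kappa\alpha\|e\|^2\ge0.\tag{3.8}$$

To make the estimate independent of the angles between the constraints, we subdivide $C$. Write $C=C_0+C_1$, where $C_0$ is the largest subspace in $C$ and $C_1=C\cap C_0^\perp$. The cone $C_1$ is given by $p$ inequalities in a space of dimension $p$. Choose orthonormal coordinates in that space and intersect $C_1$ with the $2^p$ orthants. Each intersection is given by $2p$ inequalities, so it has at most $c$ extreme rays.

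By Carathéodory's theorem, $C$ is thus the union of at most $c$ cones $T(E_r\times E_p^+)$ with
$$T(\xi,y)=T_0\xi+\sum_{j=1}^py_jd^j .$$
Here $T_0$ maps $E_r$ onto $C_0$, and $d^1,\dots,d^p\in C_1$ are unit vectors lying in a common orthant. They need not be independent. Comparing the Euclidean norm with the sum of the absolute values of the coordinates gives
$$\sum_jy_j\le\sqrt p\,\|T(\xi,y)\|\qquad(y\in E_p^+).\tag{3.9}$$
It suffices to treat one of these cones.

Put $\varepsilon=1/(16p^{3/2}\kappa)$ and
$$\tilde T(\xi,y)=T\Big(\xi,\ y-\varepsilon\Big(\sum_jy_j\Big)\mathbf 1\Big).$$
For $y\in E_p^+$, (3.9) gives $\|\tilde T(\xi,y)-T(\xi,y)\|\le\|T(\xi,y)\|/(16\kappa)$. By (3.8), $\tilde u\circ\tilde T$ is nonnegative on $E_r\times E_p^+$.

Apply Theorem 3.1(i) to this function with $\tau=1/\varepsilon$. We obtain at most $c(\log\kappa)^{p-2}$ matrices $\tilde A_i\in\tilde K$ such that $\max_i\tilde A_i[\tilde T(\xi,y)]\ge0$ whenever a positive multiple of $y$ lies in $[1,1/\varepsilon]^p$.

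Given $z\in E_p^+\setminus\{0\}$, set
$$y=z+\frac{\varepsilon}{1-p\varepsilon}\Big(\sum_jz_j\Big)\mathbf 1 .$$
Then $\tilde T(\xi,y)=T(\xi,z)$ and $\varepsilon\sum_jy_j\le y_i\le\sum_jy_j$ for all $i$. Hence $\max_i\tilde A_i[T(\xi,z)]\ge0$. By continuity this also holds for $z=0$. The matrices $A_i=\tilde A_i+\frac\alpha2\mathrm{Id}$ satisfy (3.7) on the cone under consideration. $\square$

The lower bounds occur already for sign constraints, and for functions whose generalized second order directional derivative is single-valued. The construction combines Example 1.1 with a quadratic penalty term.

**Theorem 3.4.** *For every $p\ge3$ and $\tau\ge2$ there is $f\in C^{1,1}(E_p)$ such that the problem*
$$\text{minimize }f(x)\quad\text{subject to}\quad-x_j\le0\quad(j=1,\dots,p)$$
*has the following properties at $\bar x=0$.*

(i) *The point $\bar x$ is a strict global minimum, $(H)$ holds, all multipliers vanish, and $C=E_p^+$.*

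(ii) *The set $\partial_*^2f(0)(d,d)$ is a singleton for every $d$, and (3.6) holds with $\kappa=c_2\tau^6$.*

(iii) *For every $A\in\partial^2f(0)$,*
$$\nu_\tau\{y\mid A[y]\ge0\}\le c(\log\tau)^{-q}.\tag{3.10}$$

*Proof.* Put $\varepsilon=1/(p\tau)$ and $Tx=x+\varepsilon(\sum_ix_i)\mathbf 1$. Fix a smooth function $\psi:E_1\to[0,1]$ that equals $0$ on $(-\infty,-\frac14]$ and $1$ on $[0,\infty)$. For $x\ne0$ let
$$\chi(x)=\prod_i\psi\Big(\frac{x_i}{\varepsilon\|x\|}\Big).$$
If $x$ is a unit vector in the support of $\chi$, then $x_i\ge-\varepsilon/4$ and $\sum_ix_i\ge1-p\varepsilon/2\ge\frac12$. Thus $\varepsilon/4\le(Tx)_i\le2$ for all $i$.

It follows that $F(x)=\chi(x)w(Tx)$, extended by zero, is homogeneous of degree two and smooth away from the origin. On the unit vectors just considered, the derivatives of order $j\le2$ of both factors are bounded by $c\varepsilon^{-j}$. Hence $\|\nabla^2F\|\le c_3\varepsilon^{-2}$ away from the origin, where we may take $c_3\ge1$. Define
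$$f(x)=F(x)-c_3\varepsilon^{-4}\sum_i(\min\{x_i,0\})^2 .$$

This function is $C^{1,1}$ and positively homogeneous of degree two, and $\|\nabla^2f\|\le3c_3\varepsilon^{-4}$ almost everywhere. On $E_p^+$ we have $f(x)=w(Tx)\ge\varepsilon^2\|x\|^2$. Moreover, $\nabla f(0)=0$ and $\partial_*^2f(0)(d,d)=\{2f(d)\}$. This proves (i), and also (ii) with $\alpha=2\varepsilon^2$.

To prove (iii), we first compare the elements of $\partial^2f(0)$ with the forms (1.3). At interior points of $E_p^+$, the Hessian of $f$ belongs to the compact set
$$K_1=\{T^T\nabla^2w(Tx)T\mid x\in E_p^+,\ \|x\|=1\}.$$
Every $y\in[1,\tau]^p$ satisfies $y_i\ge\varepsilon\|y\|$ for all $i$. So, for almost every $x\notin E_p^+$,
$$\nabla^2f(x)[y]\le c_3\varepsilon^{-2}\|y\|^2-2c_3\varepsilon^{-4}\varepsilon^2\|y\|^2\le-1\qquad\forall y\in[1,\tau]^p .$$
Let $K_2$ be the compact convex set of symmetric matrices $A_0$ such that $\|A_0\|\le3c_3\varepsilon^{-4}$ and $A_0[y]\le-1$ on $[1,\tau]^p$. Lemma 2.1(i) gives $\partial^2f(0)\subset\operatorname{Co}(K_1\cup K_2)$.

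Thus each $A\in\partial^2f(0)$ is a finite convex combination
$$A=a_0A_0+\sum_{j\ge1}a_jA_j,\qquad A_0\in K_2,\quad A_j[y]=Q_{\sigma^j}(Ty)\ \ (j\ge1),$$
where the vectors $\sigma^j$ have positive coordinates. If $a_0=1$, the set in (3.10) does not meet $[1,\tau]^p$. Otherwise put $\sigma_i=(\sum_{j\ge1}a_j(\sigma_i^j)^2)^{1/2}>0$. Minkowski's inequality yields
$$A[y]\le Q_\sigma(Ty)\qquad\forall y\in[1,\tau]^p.\tag{3.11}$$

For $y\in[1,\tau]^p$ and $z=Ty$ we have $y_i\le z_i\le2y_i$. In logarithmic coordinates, the injective map $y\mapsto z$ has Jacobian $(1+p\varepsilon)\prod_i(y_i/z_i)\ge2^{-p}$. By (3.11), it therefore suffices to show that
$$\operatorname{meas}\{s\in[0,\log2\tau]^p\mid Q_\sigma(e^{s_1},\dots,e^{s_p})\ge0\}\le c(\log2\tau)^{p-q},\tag{3.12}$$
uniformly in $\sigma$.

Put $\zeta_i=\sigma_ie^{s_i}$. At the cost of a factor $p!$, we may restrict attention to the region $\zeta_1\ge\dots\ge\zeta_p$. The inequality in (3.12) then implies
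$$\frac p2\sum_{i\le q}\zeta_i^2\le\Big(\sum_{i\le q}\zeta_i\Big)^2+p^2\zeta_1\zeta_{q+1}\le q\sum_{i\le q}\zeta_i^2-(\zeta_1-\zeta_q)^2+p^2\zeta_1\zeta_{q+1}.$$
In terms of $r_i=\log(\zeta_1/\zeta_i)$, we obtain
$$0=r_1\le r_2\le\dots\le r_{q+1},\qquad\frac p2-q+(1-e^{-r_q})^2\le p^2e^{-r_{q+1}}.\tag{3.13}$$

The set of all $(r_2,\dots,r_{q+1})\in E_q$ satisfying (3.13) has finite measure. For odd $p$ it is bounded, since $p/2-q=\frac12$. For even $p$ we have $q\ge2$, and whenever $r_{q+1}\ge2\log2p$, (3.13) gives
$$r_2,\dots,r_q\le2p\,e^{-r_{q+1}/2}.$$
The measures of these sections are integrable in $r_{q+1}$.

Finally, replace the variables $s_2,\dots,s_{q+1}$ by $r_2,\dots,r_{q+1}$. This change preserves measure, and each of the remaining $p-q$ variables ranges over an interval of length $\log2\tau$. This proves (3.12). $\square$

We can now state the worst-case estimates.- Let $N_p(\kappa)$ be the least $N$ such that, under the assumptions of Theorem 3.3, some $N$ matrices of $\partial^2\mathcal L(\bar x)$ always satisfy $\max_iA_i[d]\ge0$ on $C$.
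- Let $N_p(\tau,\eta)$ be the least $N$ such that, under the assumptions of Theorem 3.2, some $N$ matrices of $\partial^2\mathcal L(\bar x)$ always serve a set of $\nu_\tau$-measure at least $1-\eta$.

In both definitions, the dimension and the total number of constraints are arbitrary.

**Corollary 3.5.** *Let $p\ge3$, $\kappa\ge2$, $\tau\ge2$ and $0<\eta<1$. Then (1.2) holds. In particular, $N_3(\kappa)$ has exact order $\log\kappa$, and $N_4(\kappa)$ has exact order $(\log\kappa)^2$. For every $p\ge3$,*
$$c^{-1}(1-\eta)(\log\tau)^{\lfloor p/2\rfloor}\le N_p(\tau,\eta)\le c\,\eta^{2-\lceil p/2\rceil}(\log\tau)^{\lfloor p/2\rfloor}.$$

*Proof.* The upper bounds follow from Theorems 3.2 and 3.3. In the problem of Theorem 3.4, any $N$ matrices serve a set of $\nu_\tau$-measure at most $cN(\log\tau)^{-q}$. This gives the lower bound for $N_p(\tau,\eta)$.

It also gives the lower bound in (1.2) for $\kappa\ge64c_2$, on taking $\tau=(\kappa/c_2)^{1/6}$. For the remaining values of $\kappa$, use $N_p(\kappa)\ge1$. $\square$

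**Remark 3.6.** For $p\ge5$, the order of $N_p(\kappa)$ remains open. In the proof of Theorem 3.1, all but a fixed small proportion of the cells are served by $O((\log\tau)^{\lfloor p/2\rfloor})$ matrices. Any larger order would have to come from the remaining cells, which lie near the boundaries of the monotone sets $G_B$.
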